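\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}

\newcommand{\cM}{{\mathcal M}}
\newcommand{\charset}{\mathit{char}}
\newcommand{\modd}{\mathit{mod}}
\newcommand{\ccap}{\mathit{Cl}_{\cap}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ga}{\alpha}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}

\title{Deduction for the Interiors and Exteriors of Horn Theories\\
by Counting True Literals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Makino and Ono proved that, given a Horn CNF, a clause and a radius
$\ga$, one can decide in linear time whether the $\ga$-interior of the
CNF implies the clause. We give a shorter proof, in which one invariant
replaces their three case lemmas: if switching atoms on increases the
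number of true literals of a Horn clause, then its head is among those
atoms. The same count gives short proofs of the rest of their complexity
classification, which covers interiors, exteriors and Horn envelopes of
exteriors, for Horn theories given by clauses or by characteristic
models. We recover all of their polynomial special cases, with their time
bounds up to the cost of reading the input.
\end{abstract}

\section{Introduction}
A conclusion drawn from a knowledge base is more trustworthy if it
survives small changes to the models of that base. Makino and Ibaraki
\cite{MI} made this precise with two operations. The \emph{$\ga$-interior}
$\sigma_{-\ga}(\Sigma)$ of a theory $\Sigma$ keeps the assignments that
satisfy $\Sigma$ however we flip up to $\ga$ atoms. The
\emph{$\ga$-exterior} $\sigma_{\ga}(\Sigma)$ admits the assignments that
can be made to satisfy $\Sigma$ by up to $\ga$ flips. These operations are
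also known as erosion and dilation; see \cite{BLPU}.

For Horn theories, ordinary deduction takes linear time \cite{DG}.
However, the interior of even a single Horn clause can need exponentially
many clauses, so queries have to be answered without writing it down.

\medskip
\noindent{\bf Main problems considered}.
The input is a Horn theory $\Sigma$, an arbitrary clause $c$ and an
integer $\ga\ge0$. We ask whether $c$ follows from $\sigma_{-\ga}(\Sigma)$,
from $\sigma_\ga(\Sigma)$, or from the Horn envelope
$\sigma_\ga(\Sigma)_e$, which is the strongest Horn consequence of the
exterior \cite{SK}. The theory is given either by clauses or by its
characteristic models \cite{DP,KKS}. Makino and Ono \cite{MO} settled all
six problems, as shown in Figure~\ref{fig}. Their leading result is the
linear time bound for the interior of a Horn CNF.

\begin{figure}[t]
\begin{center}
\begin{tabular}{l|ccc}\hline
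Input & $\sigma_{-\ga}(\Sigma)\models c$ & $\sigma_{\ga}(\Sigma)\models c$
 & $\sigma_{\ga}(\Sigma)_e\models c$\\ \hline
Clauses & linear & co-NP-complete$^{a,b}$ & co-NP-complete$^{a,b}$\\
 & Thm.~\ref{th-main} & Thms.~\ref{th-ext-hard}, \ref{th-ext-alg}
 & Thm.~\ref{th-env-cnf}\\ \hline
Models & NP-complete$^{a}$ & co-NP-complete$^{a,b,c}$ & linear\\
 & Thms.~\ref{th-int-char-alg}, \ref{th-int-char-hard}
 & Thms.~\ref{th-ext-char-hard}, \ref{th-ext-char-alg}
 & Thm.~\ref{th-env-char}\\ \hline
\end{tabular}
\end{center}
{\small Polynomial cases: $^a$bounded $\ga$; $^b$logarithmically many
negative literals in the query, relative to the input size; $^c$boundedly
many positive literals in the query.}
\caption{The classification of Makino and Ono, and where it is proved here}
\label{fig}
\end{figure}

\medskip
\noindent{\bf Main results}.
We reprove the linear time theorem, and then the rest of
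Figure~\ref{fig}, by working with the number $t_c(X)$ of literals of $c$
that an assignment $X$ makes true. The theorems belong to \cite{MO}; our
contribution is to simplify the proofs, as follows. We know of no earlier
proofs other than those of Makino and Ono. All numbering and comparisons
refer to the arXiv version of \cite{MO}.

\begin{itemize}
\item For the interior of a CNF, Lemmas 4--6 of \cite{MO} distinguish
cases according to how the body and the head of each clause meet the
query. We replace them by one invariant (Lemma~\ref{lem-correct}), which
never compares a clause with the query. The complete proof of the linear
bound, including the data structure, consists of Lemmas~\ref{lem-count}
and~\ref{lem-correct} and Theorem~\ref{th-main}. It uses no outside result.

\item The same algorithm and invariant handle characteristic models, for
which \cite{MO} develops a second algorithm with its own correctness
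argument.

\item For envelopes, \cite{MO} describes a generating family
(Proposition~18), derives a criterion with two conditions (Lemma~19), and
decomposes models to obtain certificates (Theorem~21). We need none of
these steps. An envelope query is a disjunction of exterior queries with
Horn clauses, so the results for exteriors apply directly.
\end{itemize}

Several ingredients are borrowed. Lemma~\ref{lem-count} is a counting form
of Lemmas~3 and~9 of \cite{MO}. Our algorithm, like theirs, is forward
chaining. Implementing this with counters is due to Dowling and Gallier
\cite{DG}, and forward chaining with thresholds is familiar from logic
programs with cardinality constraints \cite{SNS}. The candidate models in
Lemmas~\ref{lem-neg} and~\ref{lem-pos} are essentially those used in
\cite{MO}. The three reductions are also theirs, except that we remove the
replication of edges from the third. The first assertion of
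Lemma~\ref{lem-env} is standard in Horn logic (cf.\ \cite{McK,SK}). All of
these are proved below. We quote without proof only the intersection
characterization of Horn theories and the NP-completeness of
{\sc Vertex Cover}.

Section~\ref{sec-pre} sets up the notation. Sections~\ref{sec-cnf}
and~\ref{sec-char} treat the two representations in turn, and
Section~\ref{sec-env} treats envelopes.

\section{Preliminaries}\label{sec-pre}
\subsection*{Horn Theories}
The atoms are $x_1,\dots,x_n$. We identify an assignment with the set
$X\subseteq\{1,\dots,n\}$ of indices of its true atoms. A \emph{clause}
$c=\bigvee_{i\in N(c)}\ol{x}_i\vee\bigvee_{i\in P(c)}x_i$ is specified by
two disjoint sets $N(c)$ and $P(c)$. Thus $X$ falsifies $c$ exactly when it
contains $N(c)$ and misses $P(c)$. A clause is \emph{Horn} if
$|P(c)|\le1$, and a \emph{Horn theory}, or \emph{Horn CNF}, is a set of
Horn clauses. We write $\modd(\Sigma)$ for the family of \emph{models}
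(satisfying assignments) of $\Sigma$, $|c|$ for the number of literals of
$c$, and $\|\Sigma\|=\sum_{d\in\Sigma}|d|$.

Let $\ccap(\cM)$ denote the family of intersections of nonempty
subfamilies of $\cM$. A family $\cM$ is the model set of a Horn theory if
and only if $\ccap(\cM)=\cM$ (see \cite{DP}). A model of a Horn theory
$\Sigma$ is \emph{characteristic} if it is not the intersection of a
nonempty family of strictly larger models. These models form the
\emph{characteristic set} $\charset(\Sigma)$, and downward induction gives
$\modd(\Sigma)=\ccap(\charset(\Sigma))$. When $\charset(\Sigma)$ is the
input, we put $m=|\charset(\Sigma)|$. We assume $m\ge1$, since otherwise
every query has the answer Yes.

If some model of $\Sigma$ contains a set $S$, then there is a least one,
denoted by $\cl(S)$. It is the intersection of the characteristic models
containing $S$. Given $\charset(\Sigma)$, we can therefore compute $\cl(S)$,
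or find that it does not exist, in $O(nm)$ time. This also tests whether
$S$ is a model, and whether $\Sigma\models c$: the latter holds exactly
when $\cl(N(c))$ does not exist or meets $P(c)$ (cf.\ \cite{KKS}).

Running times refer to the usual random access machine. When the input is
a CNF, the atoms are those occurring in $\Sigma$ or $c$, numbered
consecutively.

\subsection*{Interiors and Exteriors}
The \emph{distance} between two assignments is the size of their symmetric
difference. An assignment $X$ is a model of $\sigma_{-\ga}(\Sigma)$ if every
assignment within distance $\ga$ of $X$ satisfies $\Sigma$, and a model of
$\sigma_\ga(\Sigma)$ if at least one does. For a clause $c$, put
\[
 t_c(X)=|N(c)\setminus X|+|P(c)\cap X|.
\]

\begin{lem}\label{lem-count}
The distance from $X$ to the nearest assignment falsifying $c$ is
$t_c(X)$. Consequently, for every set $\Sigma$ of clauses:
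\begin{enumerate}
\item[\rm(i)] $X\models\sigma_{-\ga}(\Sigma)$ if and only if $t_d(X)>\ga$
for all $d\in\Sigma$. In that case $t_d(X)>\ga$ for every clause $d$
implied by $\Sigma$.
\item[\rm(ii)] $\sigma_\ga(\Sigma)\models c$ if and only if $t_c(X)>\ga$
for all $X\in\modd(\Sigma)$.
\end{enumerate}
\end{lem}

\begin{proof}
To falsify a clause, it is necessary and sufficient to flip its true
literals. Hence $t_c(X)>\ga$ says that $c$ holds everywhere within distance
$\ga$ of $X$. Now (i) and (ii) are immediate from the definitions.
\end{proof}

\section{Deduction from Horn CNFs}\label{sec-cnf}
Throughout this section, $\Sigma$ is given as a list of Horn clauses.

\subsection{Interiors}
Algorithm~\ref{alg} grows $N(c)$ into a model of the interior, adding an
atom only when it is forced. By Lemma~\ref{lem-count}(i), the clause needed
in Step~2 can always be found in $\Sigma$ itself. Implied clauses are
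allowed for the sake of Section~\ref{sec-char}.

\begin{algorithm}[htbp]
\caption{Grow-Least-Model}\label{alg}
\begin{description}
\item[Input:] A Horn theory $\Sigma$, a clause $c$, an integer $\ga\ge0$.
\item[Output:] Whether $\sigma_{-\ga}(\Sigma)\models c$.
\item[Step 0.] Put $X:=N(c)$.
\item[Step 1.] {\bf If} $X\models\sigma_{-\ga}(\Sigma)$, {\bf then} halt,
answering Yes if $X$ meets $P(c)$ and No otherwise.
\item[Step 2.] Pick a Horn clause $d$ with $\Sigma\models d$ and
$t_d(X)\le\ga$.
\item[Step 3.] {\bf If} $P(d)\subseteq X$, {\bf then} halt, answering Yes.
Otherwise put $X:=X\cup P(d)$ and go to Step~1.
\end{description}
\end{algorithm}

\begin{lem}\label{lem-correct}
Whichever clauses are picked, Algorithm~\ref{alg} answers correctly within
$n+1$ rounds. If the interior has a model containing $N(c)$, the algorithm
halts in Step~1 with the least such model. Otherwise it halts in Step~3.
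\end{lem}

\begin{proof}
Every round but the last enlarges $X$. We claim that throughout the run,
\[
 \mbox{every model $Y\supseteq N(c)$ of $\sigma_{-\ga}(\Sigma)$ contains $X$.}
\]
This is true at the start. In Step~2, any such $Y$ has
$t_d(Y)>\ga\ge t_d(X)$, so some literal of $d$ is true in $Y$ and false in
$X$. Since $X\subseteq Y$, that literal is positive, and $d$ has no other
positive literal. Thus $P(d)\subseteq Y$ and $P(d)\not\subseteq X$.

The first relation shows that Step~3 preserves the claim. The second shows
that Step~3 halts only if there is no such $Y$, and then Yes is correct.
If Step~1 halts, then $X$ is the least such $Y$, so all of them meet $P(c)$
if and only if $X$ does.
\end{proof}

\begin{thm}[{\cite[Theorem~7]{MO}}]\label{th-main}
For a Horn CNF $\Sigma$, a clause $c$ and an integer $\ga\ge0$, all part of
the input, $\sigma_{-\ga}(\Sigma)\models c$ is decidable in
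$O(\|\Sigma\|+|c|)$ time.
\end{thm}

\begin{proof}
Store $X$ as a bit array, a counter $t_d(X)$ and the set $P(d)$ for each
$d\in\Sigma$, and a doubly linked list $L$ of the clauses whose counter is
at most $\ga$. One pass over the input builds these, together with a list
of the occurrences of each atom. By Lemma~\ref{lem-count}(i), Step~1 tests
whether $L$ is empty, and Step~2 may take its first entry.

When $j$ enters $X$, visit each occurrence of $x_j$ or $\ol{x}_j$, change
the counter of its clause by $+1$ or $-1$ respectively, and link or unlink
that clause if necessary. A visit takes constant time. Since $X$ only
grows, no occurrence is visited twice. The final comparison with $P(c)$
takes $O(|c|)$ time.
\end{proof}

\begin{exmp}
Let $\Sigma=\{\ol{x}_1\vee\ol{x}_2\vee x_3,\ \ol{x}_3\vee\ol{x}_4\vee x_5\}$,
$c=\ol{x}_1\vee x_5$ and $\ga=1$. The algorithm visits $\{1\}$, $\{1,3\}$
and $\{1,3,5\}$, with counters $(1,2)$, $(2,1)$ and $(2,2)$. Hence
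$\sigma_{-1}(\Sigma)\models c$, although the model $\{1\}$ of $\Sigma$
falsifies $c$.
\end{exmp}

With $\ga=0$ and $N(c)=S$, the algorithm computes $\cl(S)$, or finds that
it does not exist, in linear time. We use this below.

\subsection{Exteriors}
A \emph{vertex cover} of a graph $G=(V,E)$ is a set of vertices meeting
every edge. Let $\tau(G)$ be the least size of one. Given $G$ and $\ga$,
deciding whether $\tau(G)\le\ga$ is NP-complete \cite{Karp}. All our
reductions start from this problem, with the same $\ga$. Discarding trivial
instances, we assume $E\ne\emptyset$ and $\ga\ge1$.

\begin{thm}[{\cite[Theorem~8]{MO}}]\label{th-ext-hard}
For a Horn CNF $\Sigma$, a clause $c$ and $\ga\ge1$ as input, deciding
$\sigma_\ga(\Sigma)\models c$ is {\rm co-NP}-complete. It remains so for
queries with $P(c)=\emptyset$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem-count}(ii), a model $X$ with $t_c(X)\le\ga$ certifies the
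answer No. For hardness, take
$\Sigma=\{\ol{x}_u\vee\ol{x}_v\mid\{u,v\}\in E\}$ and
$c=\bigvee_{v\in V}\ol{x}_v$. The models are the complements of the vertex
covers, and $t_c(X)=|V\setminus X|$. So $\sigma_\ga(\Sigma)\models c$ if and
only if $\tau(G)>\ga$.
\end{proof}

When $\ga$ or $N(c)$ is small, few candidates for the certificate need to
be tried.

\begin{lem}\label{lem-neg}
Let $Y$ be a model of a Horn theory with $t_c(Y)\le\ga$, and put
$r=|P(c)\cap Y|$. Then there is a set $S\subseteq N(c)$ with
$|N(c)\setminus S|=\min\{|N(c)|,\ga-r\}$ such that $\cl(S)$ exists and
$t_c(\cl(S))\le\ga$.
\end{lem}

\begin{proof}
Since $|N(c)\setminus Y|\le\ga-r$, we can choose $S$ of the required size
inside $N(c)\cap Y$. Then $S\subseteq\cl(S)\subseteq Y$, and so
$t_c(\cl(S))\le|N(c)\setminus S|+r\le\ga$.
\end{proof}

\begin{thm}[{\cite[Theorem~11]{MO}}]\label{th-ext-alg}
For a Horn CNF $\Sigma$, the query $\sigma_\ga(\Sigma)\models c$ is decidable
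in $O\bigl(\sum_{p=0}^{\ga}\binom{|N(c)|}{p}\|\Sigma\|+|c|\bigr)$ time. This
is polynomial when $\ga=O(1)$ or $|N(c)|=O(\log\|\Sigma\|)$.
\end{thm}

\begin{proof}
An atom absent from $\Sigma$ can be flipped freely in the models of the
exterior, so deleting it from $c$ does not change the answer. After these
deletions, $n\le\|\Sigma\|$. By Lemmas~\ref{lem-count}(ii)
and~\ref{lem-neg}, it suffices to evaluate $t_c(\cl(S))$ for those
$S\subseteq N(c)$ with $|N(c)\setminus S|\le\ga$ for which $\cl(S)$ exists.
Each $S$ costs $O(\|\Sigma\|)$ time.
\end{proof}

\section{Deduction from Characteristic Sets}\label{sec-char}
We now suppose that $\Sigma$ is given by its $m$ characteristic models.

\subsection{Interiors}
Algorithm~\ref{alg} applies as it stands. Only the search for $d$ changes.

\begin{thm}[{\cite[Theorem~12]{MO}}]\label{th-int-char-alg}
From the characteristic set of a Horn theory $\Sigma$, the query
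$\sigma_{-\ga}(\Sigma)\models c$ is decidable in $O(n^{\ga+2}m)$ time, which
is polynomial when $\ga=O(1)$.
\end{thm}

\begin{proof}
In Step~1, test each of the at most $n^\ga+1$ sets $Z$ within distance $\ga$
of $X$, in $O(nm)$ time each. If some $Z$ is not a model of $\Sigma$, define
$d$ by $N(d)=Z$ and $P(d)=\{j\}$ for some $j\in\cl(Z)\setminus Z$, or
$P(d)=\emptyset$ if $\cl(Z)$ does not exist. Then $\Sigma\models d$. Also
$t_d(X)\le\ga$, because $Z$ falsifies $d$. There are at most $n+1$ rounds.
\end{proof}

\begin{thm}[{\cite[Theorem~13 and Corollary~14]{MO}}]\label{th-int-char-hard}
For the characteristic set of a Horn theory $\Sigma$, a clause $c$ and
$\ga\ge1$ as input, deciding $\sigma_{-\ga}(\Sigma)\models c$ is
{\rm NP}-complete, even when $c$ is empty. Hence consistency of
$\sigma_{-\ga}(\Sigma)$ is {\rm co-NP}-complete.
\end{thm}

\begin{proof}
As a certificate, take a set $\Gamma$ of at most $n+1$ Horn clauses with
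$\Sigma\models\Gamma$ and $\sigma_{-\ga}(\Gamma)\models c$. These conditions
imply $\sigma_{-\ga}(\Sigma)\models c$, and they can be checked in polynomial
time by Section~\ref{sec-pre} and Theorem~\ref{th-main}. If the answer is
Yes, the clauses picked in a run of Algorithm~\ref{alg} form such a
$\Gamma$, because that run is also a legal run on $\Gamma$.

For hardness, let $\Sigma$ be the Horn theory whose models are the subsets
of $V$ that are not vertex covers. If $\tau(G)>\ga$, then $\emptyset$ is a
model of the interior. If $U$ is a cover with $|U|\le\ga$, then every $X$
is within distance $\ga$ of the cover $X\cup U$, and the interior has no
model.

It remains to compute $\charset(\Sigma)$. A set $X$ that misses an edge $e$
is the intersection of the models $V\setminus(e\cup\{v\})$ with $v\notin X$.
So we list the sets $V\setminus(e\cup\{v\})$ for all $e\in E$ and $v\in V$,
and discard each one that is the intersection of the listed sets strictly
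containing it.
\end{proof}

\subsection{Exteriors}
\begin{thm}[{\cite[Theorem~15]{MO}}]\label{th-ext-char-hard}
For the characteristic set of a Horn theory $\Sigma$, a clause $c$ and
$\ga\ge1$ as input, deciding $\sigma_\ga(\Sigma)\models c$ is
{\rm co-NP}-complete.
\end{thm}

\begin{proof}
A model $X$ with $t_c(X)\le\ga$ again certifies the answer No. For
hardness, index the atoms by $V\cup E$. For $U\subseteq V$, let $X_U$ be the
set of vertices and edges of the graph $G-U$. Since
$X_U\cap X_W=X_{U\cup W}$, these sets are the models of a Horn theory, whose
characteristic models are the $X_U$ with $|U|\le1$. With $N(c)=V$ and
$P(c)=E$, we have
\[
 t_c(X_U)=|U|+|E(G-U)|.
\]
This equals $\tau(G)$ when $U$ is a minimum cover. It is never smaller,
since adding to $U$ one end of each edge of $G-U$ gives a cover. So
$\sigma_\ga(\Sigma)\models c$ if and only if $\tau(G)>\ga$.
\end{proof}

The next lemma is the counterpart of Lemma~\ref{lem-neg} for small $P(c)$.

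\begin{lem}\label{lem-pos}
Let $\cM$ be a family of assignments, $Y\in\ccap(\cM)$, and $c$ a clause.
Then some intersection $X$ of between $1$ and $\max\{1,|P(c)|\}$ members of
$\cM$ has $t_c(X)\le t_c(Y)$. In particular, if $c$ is Horn, we can take
$X\in\cM$.
\end{lem}

\begin{proof}
For each $j\in P(c)\setminus Y$, choose a member of $\cM$ that contains $Y$
and omits $j$. If there is no such $j$, choose any one member containing
$Y$. The intersection $X$ of the chosen members contains $Y$ and agrees with
it on $P(c)$, so $t_c(X)\le t_c(Y)$.
\end{proof}

\begin{thm}[{cf.\ \cite[Theorem~17]{MO}}]\label{th-ext-char-alg}
Let $k=\max\{1,|P(c)|\}$. From the characteristic set of a Horn theory
$\Sigma$, the query $\sigma_\ga(\Sigma)\models c$ is decidable in
\[
 O\Bigl(n\min\Bigl\{m\sum_{p=0}^{\ga}\binom{|N(c)|}{p},\ m^k\Bigr\}\Bigr)
\]
time. This is polynomial when $\ga=O(1)$, $|P(c)|=O(1)$ or
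$|N(c)|=O(\log(nm))$.
\end{thm}

\begin{proof}
We look for a model with $t_c\le\ga$. Trying the sets $\cl(S)$ of
Lemma~\ref{lem-neg}, at a cost of $O(nm)$ each, gives the first bound.
Trying the intersections of Lemma~\ref{lem-pos}, with
$\cM=\charset(\Sigma)$, gives the second. Indeed, there are at most $m^k$
nonempty subfamilies of size at most $k$, and a depth-first enumeration
spends $O(n)$ time on each.
\end{proof}

\section{Deduction for Envelopes of Exteriors}\label{sec-env}
The \emph{Horn envelope} $\Phi_e$ of a theory $\Phi$ has the model set
$\ccap(\modd(\Phi))$. For a clause $c$, let $H(c)$ consist of the
$|P(c)|+1$ Horn clauses obtained by keeping all negative literals of $c$
and at most one positive literal.

\begin{lem}\label{lem-env}
For every theory $\Phi$, we have $\Phi_e\models c$ if and only if
$\Phi\models h$ for some $h\in H(c)$. Hence $\sigma_\ga(\Sigma)_e\models c$ if
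and only if
\begin{equation}\label{eq-env}
 \mbox{some $h\in H(c)$ has $t_h(X)>\ga$ for all $X\in\modd(\Sigma)$.}
\end{equation}
\end{lem}

\begin{proof}
If every $h\in H(c)$ is falsified by a model of $\Phi$, the intersection of
these models falsifies $c$. Conversely, if a model $Y$ of $\Phi_e$ falsifies
$c$, then $t_h(Y)=0$ for every $h\in H(c)$, and Lemma~\ref{lem-pos} gives a
model of $\Phi$ with $t_h=0$. The second assertion follows by
Lemma~\ref{lem-count}(ii).
\end{proof}

For a given $X$, the numbers $t_h(X)$ with $h\in H(c)$ share the term
$|N(c)\setminus X|$. All of them together can therefore be computed in
$O(n)$ time.

\subsection{Model-Based Representation}
\begin{thm}[{\cite[Theorem~20]{MO}}]\label{th-env-char}
From the characteristic set of a Horn theory $\Sigma$, the query
$\sigma_\ga(\Sigma)_e\models c$ is decidable in linear time $O(nm)$.
\end{thm}

\begin{proof}
Each $h$ is Horn, so by Lemma~\ref{lem-pos} it suffices to let $X$ range
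over $\charset(\Sigma)$ in \eqref{eq-env}.
\end{proof}

\subsection{Formula-Based Representation}
\begin{thm}[{\cite[Theorems~21 and~22]{MO}}]\label{th-env-cnf}
For a Horn CNF $\Sigma$, a clause $c$ and $\ga\ge0$ as input, deciding
$\sigma_\ga(\Sigma)_e\models c$ is {\rm co-NP}-complete, even when
$P(c)=\emptyset$. The query is decidable in
\[
 O\Bigl(\Bigl(1+\binom{|N(c)|}{\ga-1}+\binom{|N(c)|}{\ga}\Bigr)\|\Sigma\|+|c|\Bigr)
\]
time, which is polynomial when $\ga=O(1)$ or $|N(c)|=O(\log\|\Sigma\|)$.
\end{thm}

\begin{proof}
The failure of \eqref{eq-env} is certified by one model of $\Sigma$ for each
$h\in H(c)$. If $P(c)=\emptyset$, then $H(c)=\{c\}$, and the problem is that
of Theorem~\ref{th-ext-hard}. This proves completeness.

For the time bound, first delete the atoms absent from $\Sigma$, as in
Theorem~\ref{th-ext-alg}. They are free in the envelope too, since each can
be given a common value in all members of an intersection. Now apply
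Lemma~\ref{lem-neg} to each Horn clause $h$, for which $r\le1$. It shows that
in \eqref{eq-env} we need only the models $X=\cl(S)$, where $S\subseteq N(c)$
and either $S=\emptyset$ or $|N(c)\setminus S|\in\{\ga-1,\ga\}$. Each such
$S$ is handled, for all $h$ at once, in $O(\|\Sigma\|)$ time.
\end{proof}

\begin{thebibliography}{10}
\bibitem{BLPU}
I.~Bloch, J.~Lang, R.~Pino P\'erez and C.~Uzc\'ategui,
Morphologic for knowledge dynamics: revision, fusion, abduction,
arXiv:1802.05142, 2018.

\bibitem{DP}
R.~Dechter and J.~Pearl,
Structure identification in relational data,
\emph{Artificial Intelligence} 58 (1992), 237--270.

\bibitem{DG}
W.~F. Dowling and J.~H. Gallier,
Linear-time algorithms for testing the satisfiability of propositional Horn
formulae, \emph{Journal of Logic Programming} 1 (1984), 267--284.

\bibitem{Karp}
R.~M. Karp,
Reducibility among combinatorial problems,
in \emph{Complexity of Computer Computations}, Plenum, 1972, 85--103.

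\bibitem{KKS}
H.~Kautz, M.~Kearns and B.~Selman,
Reasoning with characteristic models,
in \emph{Proceedings of AAAI-93}, 1993, 34--39.

\bibitem{MI}
K.~Makino and T.~Ibaraki,
Interior and exterior functions of Boolean functions,
\emph{Discrete Applied Mathematics} 69 (1996), 209--231.

\bibitem{MO}
K.~Makino and H.~Ono,
Deductive inference for the interiors and exteriors of Horn theories,
arXiv:0903.0422, 2009. Extended abstract in \emph{ISAAC 2008}, LNCS 5369,
390--401; journal version in \emph{ACM Transactions on Computational Logic}
13 (2012).

\bibitem{McK}
J.~C.~C. McKinsey,
The decision problem for some classes of sentences without quantifiers,
\emph{Journal of Symbolic Logic} 8 (1943), 61--76.

\bibitem{SK}
B.~Selman and H.~Kautz,
Knowledge compilation and theory approximation,
\emph{Journal of the ACM} 43 (1996), 193--224.

\bibitem{SNS}
P.~Simons, I.~Niemel\"a and T.~Soininen,
Extending and implementing the stable model semantics,
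\emph{Artificial Intelligence} 138 (2002), 181--234.
\end{thebibliography}

\end{document}
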